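# Policy Learning from Any Monotone Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test shows that some policy on a menu improves on the status quo. Can the decision maker name such a policy, from the same data and with the same confidence? With Gaussian estimates and a divisible budget, we show that she can for every monotone test, meaning every test whose rejection is never reversed by higher welfare estimates. The policy maximizes a mean–variance criterion with a convex penalty obtained by optimal transport. A randomized variant reports a welfare bound that has exact coverage at every parameter value and is positive precisely when the test rejects. Divisibility is necessary, and monotonicity cannot be dropped. In a model with many programs, safe adoption becomes possible as soon as effective programs can be detected at all.

**Keywords:** budget allocation, certified decisions, optimal transport, policy learning

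**JEL classification codes:** C12, C44, C52.

## 1. Introduction

An agency holds noisy estimates of the returns to several programs and must decide whether to move money out of its current use. Its analysts run a test and conclude, at the 5 percent level, that at least one program beats the status quo. The decision maker (DM) now has to pick an allocation. She wants the probability of adopting one that fails to beat the status quo to be at most 5 percent as well. Does the analysts' evidence suffice, or does naming a good policy take more evidence than showing that one exists?

For one test the answer is known. Chernozhukov, Lee, Rosen, and Sun (2026) propose the PoLeCe rule, which maximizes a simultaneous lower confidence band for welfare. The number it reports is a lower confidence bound both for the optimal welfare and for the welfare of the selected policy. Thus, whenever the largest $t$-statistic on the menu is significant, PoLeCe names a policy at no further cost.

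This looks like a special feature of the largest $t$-statistic, which comes with a policy that attains it. Many other tests come with no such policy. Examples include counts of significant studies, the test of Simes (1986), and higher criticism (Donoho and Jin, 2004). Some of them detect effective programs even when no single program can be identified as effective.

We show that the feature is general. If the menu is divisible, every monotone test of size $\alpha$ has a companion rule that adopts a policy exactly when the test rejects, and adopts a non-improving policy with probability at most $\alpha$. This holds for every number of programs, covariance matrix, and vector of true returns. The rule is deterministic and needs neither sample splitting nor a larger critical value. With auxiliary randomization, the test can even be rewritten as an ordinary $z$-test for the welfare of a data-chosen allocation. Divisible menus are exactly those on which naming a policy is free for all monotone tests.

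As an illustration, suppose that a few of many programs are effective and the rest are slightly harmful. The companion rule of higher criticism adopts with probability tending to one everywhere above the detection boundary. In part of this region, PoLeCe adopts with limiting probability at most $\alpha$, whether it is applied to single programs or to all allocations.

Three lines of work are closest to ours. The first attaches guarantees to decisions. Andrews and Chen (2026) show that every such guarantee can be obtained by optimizing over some confidence set. This leaves open which tests can be matched by a guarantee. The band argument behind PoLeCe, which goes back to Scheffé (1953), handles convex acceptance regions. We remove convexity.

The second line studies inference on optimal welfare. Ponomarev and Semenova (2025) invert moment inequality tests and caution that their bounds are generally invalid for a selected policy. Kong, Valiant, and Brunskill (2020) show that optimal welfare can be easier to estimate than to attain. Bastani, Bastani, and Chen (2026), with a different notion of improvement, separate detecting an improving policy from finding one under a restriction on algorithms. We give a condition under which there is no gap at all.

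The third line supplies our tools. We use the transport theorem of Gozlan and Juillet (2020) and prove a maximum principle for its solution. They give a related result on the line, and Caffarelli (2000) gives one for classical transport. Our randomized rule uses the transformed heat equation of Borell (2003) with the discounting of van Handel (2018). It resembles the self-designing tests of Fisher (1998) and the online estimator of Luedtke and van der Laan (2016), except that its weights are chosen to reproduce a given test. Koning and van Meer (2025) use the same conditional rejection probabilities to make tests sequential.

Section 2 sets up the problem and explains the main idea. Section 3 states the guarantees and their limits. Section 4 discusses computation and the example with many programs, and Section 5 concludes. The appendix contains the proofs.

## 2. Test-Based Policy Choice

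### 2.1. Setting

The DM observes $\widehat R\sim N(R,\Omega)$. The returns $R\in\mathbb R^J$ are unknown, and $\Omega$ is known and positive definite. A policy $\pi$ in a nonempty compact menu $\Pi\subset\mathbb R^J$ has welfare $V(\pi)=\pi'R$, measured relative to the status quo. Write $\widehat V(\pi)=\pi'\widehat R$, $s(\pi)=\sqrt{\pi'\Omega\pi}$, and $V_{\max}=\max_{\pi\in\Pi}V(\pi)$. Let $z=\Phi^{-1}(1-\alpha)$.

We assume that the cone
$$\mathcal C=\{\lambda\pi:\lambda\ge0,\ \pi\in\Pi\}$$
is closed. This is automatic if $\Pi$ is finite, is a polytope, or excludes zero. The menu is *divisible* if $\mathcal C$ is convex. The leading case is the *allocation problem*, in which $\Pi$ is a convex subset of the probability simplex.

A test of $V_{\max}\le0$ is a Borel rejection region $A$. When it rejects, the DM adopts a policy $\widehat\pi\in\Pi$, possibly chosen with randomization. The *error rate* of her rule is
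$$\sup_{R\in\mathbb R^J}\ \Pr\nolimits_R\{\widehat R\in A,\ V(\widehat\pi)\le0\}.$$
The error rate is at least the size of the test. It can be much larger, because the supremum includes returns at which good policies exist and the DM misses them. We ask when some rule makes the two equal.

### 2.2. Monotone Tests

Write $\tilde r\succeq r$ if $\pi'\tilde r\ge\pi'r$ for every $\pi\in\Pi$. A function is *monotone* if it is nondecreasing in this order, and a test is monotone if its indicator is. The size of a monotone test is $\Pr_0(\widehat R\in A)$.

On the full simplex, monotonicity says that raising an estimate never reverses a rejection. All the tests named in the introduction have this property. If instead the DM can shift money in any direction from an interior allocation, then $\mathcal C=\{u:\mathbf 1'u=0\}$. In that case every test based on differences between the estimates is monotone.

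One might invert the test and optimize over the confidence set $\{R:\widehat R-R\notin A\}$. This guarantees positive welfare only when $\widehat R$ lies outside the convex hull of $A^c$. For the test that rejects when at least two estimates exceed a cutoff, that hull is all of $\mathbb R^J$, and the DM never adopts.

### 2.3. Allocating by Selection Bias

Take $\Omega=I$. Let $X$ have the distribution $N(0,I)$ conditioned on $A$, an event of probability $\alpha$. Couple $X$ in any way with $Y\sim N(0,I)$, and put
$$u(X)=X-\mathrm E[Y\mid X].$$
If all returns were zero, $u$ would be the part of each estimate attributed to having passed the test. The DM spends in proportion to this selection bias. For every $R$, a change of measure and Jensen's inequality give
$$
\begin{aligned}
\Pr\nolimits_R\{\widehat R\in A,\ u(\widehat R)'R\le0\}
&\le \mathrm E_R\big[1_A(\widehat R)\,e^{-u(\widehat R)'R}\big]\\
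&=\alpha\,\mathrm E\,e^{R'(X-u(X))-\|R\|^2/2}\\
&\le\alpha\,\mathrm E\,e^{R'Y-\|R\|^2/2}=\alpha .
\end{aligned}\tag{1}
$$

What remains is to find a coupling for which $u$ lies in $\mathcal C$. With independent estimates on the full simplex this is easy. Given $X_1,\dots,X_{j-1}$, the density of $X_j$ is a standard normal density times a nondecreasing function. Its conditional distribution function $F_j$ is therefore at most $\Phi$. The variables $Y_j=\Phi^{-1}(F_j(X_j))$ are independent standard normals with $Y_j\le X_j$, so $u\ge0$.

That construction depends on how the programs are ordered and can favor weaker estimates. The next section uses the coupling that minimizes $\mathrm E\|u(X)\|^2$. It works for every divisible menu and covariance matrix.

## 3. Formal Guarantees

### 3.1. Adoption Guarantees

**Proposition 1 (Every Monotone Test Names a Policy).** *Let the menu be divisible, and let $A$ be a monotone test of size $\alpha\in(0,1)$. There is a convex penalty $\chi:\mathcal C\to(-\infty,\infty]$ such that the unique maximizer*
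$$\widehat u=\arg\max_{u\in\mathcal C}\Big\{u'\widehat R-\tfrac12u'\Omega u-\chi(u)\Big\}\tag{2}$$
*satisfies*
$$\mathrm E_R\big[1_A(\widehat R)\,e^{-\widehat u'R}\big]\le\alpha\qquad\text{for every }R.\tag{3}$$
*Consequently, any rule $\widehat\pi\in\Pi$ of which $\widehat u$ is a nonnegative multiple has error rate exactly $\alpha$.*

The probability of adoption equals the power of the test at every $R$, so any power result for the test carries over unchanged. However irregular $A$ may be, $\widehat u$ is a Lipschitz function of the estimates. It is also the gradient of a convex function, so each weight $\widehat u_j$ is nondecreasing in its own estimate.

### 3.2. Reporting Guarantees

The DM may also want to report how much welfare her choice delivers.

**Proposition 2 (Every Monotone Test Is a $z$-Test for a Chosen Policy).** *In the allocation problem, let $A$ be a monotone test of size $\alpha\in(0,1)$. From $\widehat R$ and independent randomization one can construct $\widehat\pi\in\Pi$, an estimate $\widetilde V$, and a scale $\widetilde s\ge s(\widehat\pi)$ such that*
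$$\frac{\widetilde V-V(\widehat\pi)}{\widetilde s}\sim N(0,1)\qquad\text{for every }R.$$
*Almost surely, the bound $LV=\widetilde V-z\,\widetilde s$ is positive if and only if $\widehat R\in A$. In that case*
$$LV\ge\widetilde s\,\inf_{r\notin A}\|\Omega^{-1/2}(\widehat R-r)\|.$$

Thus $V(\widehat\pi)\ge LV$ with probability exactly $1-\alpha$ at every $R$. Applied to the largest $t$-statistic, this gives a rule that certifies an improvement on the same samples as PoLeCe and is never conservative. Its bound need not be larger, since $\widetilde s$ can exceed $s(\widehat\pi)$.

Both propositions fix the benchmark in advance. A stronger demand is to start from a lower confidence bound $L$ for $V_{\max}$ and deliver the random amount $L$ itself.

**Proposition 3 (Delivering a Bound on Optimal Welfare).** *In the allocation problem, let $L:\mathbb R^J\to[-\infty,\infty)$ be Borel and monotone, with $\Pr_R\{L(\widehat R)\le V_{\max}\}\ge1-\alpha$ for every $R$.*

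*(i) Suppose that $L$ is finite and $L(r+t\mathbf 1)=L(r)+t$. For each $\lambda>0$ there is a convex penalty $\chi$ such that the maximizer $\widehat\pi$ of $\widehat V(\pi)-\frac\lambda2s^2(\pi)-\chi(\pi)$ over $\Pi$ satisfies*
$$\sup_R\mathrm E_R\,e^{\lambda\{L-V(\widehat\pi)\}}=\sup_R\mathrm E_R\,e^{\lambda\{L-V_{\max}\}}=\mathrm E_0\,e^{\lambda L}.$$

*(ii) Given two independent copies of $\widehat R$, with bounds $L_1$ and $L_2$, there is a randomized rule with $\Pr_R\{V(\widehat\pi)>\min(L_1,L_2)\}\ge1-2\alpha$ for every $R$.*

*(iii) With one copy, there need not be any rule with $\Pr_R\{V(\widehat\pi)\ge L\}\ge1-\alpha$ for every $R$, even when $J=2$.*

By (i), a translation-equivariant bound calibrated by Chernoff's inequality, $\mathrm E_0e^{\lambda L}\le\alpha$, is already a reporting guarantee at level $1-\alpha$. Parts (ii) and (iii) show that delivering a general monotone bound can have a cost, and that this cost is limited uniformly over menus.

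### 3.3. The Role of the Policy Class and of Monotonicity

**Proposition 4 (Neither Assumption Can Be Dropped).**

*(i) If the menu is not divisible, there are monotone tests of size $\alpha$ whose smallest attainable error rate, divided by $\alpha$, tends to infinity as $\alpha\to0$.*

*(ii) There are convex menus of growing dimension, and nonmonotone tests with sizes tending to zero, for which the smallest attainable error rate tends to one.*

Together, Propositions 1 and 4(i) give a characterization: every monotone test can be followed by a policy at no loss of confidence if and only if the menu is divisible. The example behind (ii) is a version of the phenomenon in Kong, Valiant, and Brunskill (2020). Proposition 1 shows that, on a divisible menu, this phenomenon requires a nonmonotone test.

## 4. Implementation and Application

### 4.1. Computing the Rule

The transport problem behind (2) has a simulation analog. After standardizing so that $\Omega=I$, proceed as follows when the test rejects.

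1. *Simulate.* Set $x_1=\widehat R$. Independently draw $x_2,\dots,x_N$ from $N(0,I)$ conditioned on $A$, and $y_1,\dots,y_N$ from $N(0,I)$.
2. *Match.* Minimize $\sum_i\|x_i-T_i\|^2$, where $T_i=\sum_kP_{ik}y_k$, over doubly stochastic matrices $P$. This is a convex quadratic program.
3. *Allocate.* Put $\widehat u=x_1-T_1$. Adopt the corresponding policy if $\widehat u\in\mathcal C$, and otherwise keep the status quo.

The error rate is at most $\alpha$ for every $N$. To see this, give $x_1$ the same law as the other $x_i$. The optimal $(T_i)$ is unique and hence exchangeable. Jensen's inequality gives $\sum_ie^{R'T_i}\le\sum_ke^{R'y_k}$, so $\mathrm Ee^{R'T_1}\le e^{\|R\|^2/2}$. This is all that (1) needs. Simulation error can reduce the frequency of adoption in step 3, and we do not quantify that loss.

### 4.2. Many Programs, Few of Them Effective

Let $\Omega=I$, and fix $\alpha<1/2$, $\beta\in(1/2,1)$, and $r>0$. Draw the returns as
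$$R_j=D_j\sqrt{2r\log J}-J^{-1/2},$$
where the $D_j$ are independent Bernoulli variables with mean $J^{-\beta}$. An equal split of the budget is then harmful with probability tending to one. Define
$$\rho_1(\beta)=\big(1-\sqrt{1-\beta}\big)^2,\qquad
\rho(\beta)=\begin{cases}\beta-\tfrac12,&\beta\le\tfrac34,\\ \rho_1(\beta),&\beta>\tfrac34.\end{cases}$$
Call a rule *safe* if its error rate, taken over all $R\in\mathbb R^J$, is at most $\alpha$.

**Proposition 5 (The Boundary for Safe Adoption).** *Let the menu be the full simplex, and let $J\to\infty$.*

*(i) If $r>\rho(\beta)$, the rule of Proposition 1 applied to higher criticism is safe and adopts with probability tending to one. It uses neither $r$ nor $\beta$.*

*(ii) If $r<\rho(\beta)$, every safe rule adopts with probability at most $\alpha+o(1)$.*

*(iii) If $r<\rho_1(\beta)$, the same upper bound holds for every safe rule that funds a single program.*

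*(iv) For every $r$, PoLeCe on the full simplex reports a positive bound with probability at most $\alpha+o(1)$.*

Both curves are known. The curve $\rho$ is the detection boundary (Ingster, 1997; Donoho and Jin, 2004), and $\rho_1$ is the boundary for discovering an individual signal (Cai and Sun, 2017). Proposition 1 shows that an off-the-shelf test carries safe adoption down to the lower curve. Since $r$ is proportional to sample size, funding a single program requires $\rho_1(\beta)/\rho(\beta)$ times as much data. This ratio diverges as $\beta\downarrow1/2$.

## 5. Conclusion

With a divisible budget, monotone evidence that an improvement exists is enough to adopt one. An agency can therefore choose its test for power and derive the allocation afterward.

Our results assume Gaussian estimates with known covariance. They concern guarantees, and we prove no regret bound. Tests that screen out slack inequalities are typically not monotone and are not covered. We also leave open whether every monotone, translation-equivariant bound can be delivered from one sample at its exact level. Proposition 3(i) establishes this only under Chernoff calibration.

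## Appendix A. Proofs

Replace $\widehat R$, $R$, and $\pi$ by $\Omega^{-1/2}\widehat R$, $\Omega^{-1/2}R$, and $\Omega^{1/2}\pi$. This preserves welfare, monotonicity, and divisibility, so we may take $\Omega=I$. In the allocation problem, $\mathbf 1$ becomes $\iota=\Omega^{-1/2}\mathbf 1$, and $\iota'\pi=1$ on the menu. The laws $N(R,I)$ are mutually absolutely continuous and continuous in $R$ in total variation.

We use Theorem 1.2 of Gozlan and Juillet (2020), with their potential divided by two. For any laws $\mu$ and $\nu$ on $\mathbb R^J$ with finite second moments, it provides a coupling $X\sim\mu$, $Y\sim\nu$ and a $\nu$-integrable, lower semicontinuous convex function $f$ with the following property. Let
$$\psi(x)=\min_y\big\{f(y)+\tfrac12\|x-y\|^2\big\},$$
and let $T(x)$ be the minimizer. Then
$$\mathrm E[Y\mid X]=T(X),\qquad \mathrm E\psi(X)-\mathrm Ef(Y)=\tfrac12\mathrm E\|X-T(X)\|^2.\tag{4}$$

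We take $\nu=N(0,I)$. Then $f$ is finite almost everywhere, and hence everywhere by convexity. Put $u(x)=x-T(x)$. By standard properties of proximal maps, $u=\nabla\psi$ is 1-Lipschitz, $\psi$ is convex, $u(x)\in\partial f(T(x))$, and
$$u(x)=\arg\max_{v\in\mathbb R^J}\big\{v'x-\tfrac12\|v\|^2-f^*(v)\big\},\tag{5}$$
where $f^*$ is the convex conjugate of $f$.

**Lemma 1 (Maximum Principle).** *Let $\mu$ have density $w$ with respect to $N(0,I)$, with $w(x)\le Ke^{K\|x\|}$ for some $K$. Suppose that $h\in\mathbb R^J$ and $c\in\mathbb R$ satisfy*
$$w(x+th)\ge e^{ct}w(x)\qquad\text{for all }x\text{ and all }t\ge0 .$$
*Then $h'u(x)\ge c$ for every $x$.*

### Proof of Lemma 1

*Step 1: a common gradient.* Since $\psi(X)=f(T(X))+\|u(X)\|^2/2$, equation (4) gives $\mathrm Ef(T(X))=\mathrm Ef(Y)$. The nonnegative variable
$$f(Y)-f(T(X))-u(X)'\{Y-T(X)\}$$
therefore has mean zero and vanishes almost surely. It follows that $u(X)\in\partial f(Y)$. Because $f$ is differentiable almost everywhere, $u(X)=\nabla f(Y)$ almost surely.

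Let $f_h$ and $\psi_h$ denote right derivatives in direction $h$. Both are nondecreasing along $h$, so their derivatives $f_{hh}$ and $\psi_{hh}$ along $h$ exist almost everywhere. Put
$$\xi=h'u(X)=\psi_h(X)=f_h(Y).$$

*Step 2: comparing curvatures.* We claim that
$$\psi_{hh}(X)\le\mathrm E[f_{hh}(Y)\mid X].\tag{6}$$
Given $X=x$, the variable $Y$ lies in the convex set $F=\{y:u(x)\in\partial f(y)\}$, on which $f$ is affine. For $y\in F$ define
$$\kappa(y)=\limsup_{n\to\infty}\,2n^2\big\{f(y+h/n)-f(y)-h'u(x)/n\big\}.$$
Each term is nonnegative and convex on $F$, so $\kappa$ is convex with values in $[0,\infty]$. Moreover, $\kappa(Y)=f_{hh}(Y)<\infty$ almost surely. Jensen's inequality on the convex set where $\kappa$ is finite gives
$$\kappa(T(x))\le\mathrm E[f_{hh}(Y)\mid X=x].$$
Using $T(x)+th$ as a candidate in the minimum that defines $\psi(x+th)$ gives
$$\psi(x+th)-\psi(x)\le f(T(x)+th)-f(T(x)).$$
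Subtract $t\,h'u(x)$, divide by $t^2/2$, and let $t=1/n\to0$. This yields $\psi_{hh}(x)\le\kappa(T(x))$ and proves (6).

*Step 3: translating the two laws.* Take a bounded, nonincreasing $C^1$ function $\zeta$ with bounded derivative, positive on $(-\infty,c)$ and zero on $[c,\infty)$. For $t>0$,
$$\mathrm E\,\frac{\zeta(\xi)-\zeta(f_h(Y+th))}{t}
=\mathrm E\Big[\zeta(\xi)\,\frac{1-e^{th'Y-t^2\|h\|^2/2}}{t}\Big].$$
The integrand on the left is nonnegative. Letting $t\downarrow0$, Fatou's lemma on the left and dominated convergence on the right give
$$\mathrm E\big[|\zeta'(\xi)|\,f_{hh}(Y)\big]\le-\mathrm E[\zeta(\xi)\,h'Y]=\mathrm E[\zeta(\xi)(\xi-h'X)].\tag{7}$$
The equality uses $\mathrm E[Y\mid X]=X-u(X)$.

For $X$, the inequality $w(x-th)\le e^{-ct}w(x)$ gives
$$\mathrm E\,\frac{\zeta(\xi)-\zeta(\psi_h(X+th))}{t}
\ge\mathrm E\Big[\zeta(\xi)\,\frac{1-e^{t(h'X-c)-t^2\|h\|^2/2}}{t}\Big].$$
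Here the left integrand is uniformly bounded, because $\psi_h$ is Lipschitz. Dominated convergence on both sides gives
$$\mathrm E\big[|\zeta'(\xi)|\,\psi_{hh}(X)\big]\ge\mathrm E[\zeta(\xi)(c-h'X)].\tag{8}$$

*Step 4: conclusion.* Combining (6), (7), and (8) gives $\mathrm E[\zeta(\xi)(c-\xi)]\le0$. The integrand is nonnegative and is positive when $\xi<c$. Hence $f_h\ge c$ almost everywhere. Integrating along lines and using continuity gives $f(y-h)\le f(y)-c$ for every $y$. Every $v\in\partial f(y)$ satisfies $f(y-h)\ge f(y)-h'v$, and so $h'v\ge c$. Apply this to $v=u(x)$ and $y=T(x)$. $\square$

### Proof of Proposition 1

Take $w=1_A/\alpha$. For every $h\succeq0$, monotonicity gives the hypothesis of Lemma 1 with $c=0$, so $h'u(x)\ge0$. The vectors $h\succeq0$ form the dual cone of $\mathcal C$. Since $\mathcal C$ is closed and convex, the bipolar theorem gives $u(x)\in\mathcal C$ for every $x$.

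Thus (5) gives (2), with $\chi$ the restriction of $f^*$ to $\mathcal C$. The calculation (1) gives (3). If $\widehat u=\lambda\widehat\pi$ with $\lambda\ge0$, then $V(\widehat\pi)\le0$ implies $\widehat u'R\le0$. The error rate is therefore at most $\alpha$, and $\alpha$ is attained at $R=0$. $\square$

### Proof of Proposition 2

*Step 1: construction.* Let $B_t$ be $t\widehat R$ plus an independent standard Brownian bridge in $\mathbb R^J$. Then $B_1=\widehat R$, and $W_t=B_t-tR$ is a standard Brownian motion under $\Pr_R$. We use the filtration generated by $B$. For $t<1$ and $Z\sim N(0,I)$, put
$$m(t,x)=\Pr\{x+\sqrt{1-t}\,Z\in A\}\in(0,1),\qquad q=\Phi^{-1}(m).$$
The function $m$ is smooth and solves $\partial_tm+\frac12\Delta m=0$. Hence
$$\partial_tq+\tfrac12\Delta q=\tfrac12q\|\nabla q\|^2.$$
Since $q(t,\cdot)$ is monotone, the bipolar theorem gives $\nabla q\in\mathcal C$. Define
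$$q_t=q(t,B_t),\qquad g_t=\nabla q(t,B_t),\qquad \Lambda_t=\exp\Big(-\tfrac12\int_0^t\|g_\tau\|^2d\tau\Big).$$
Then
$$\int_0^t\Lambda_\tau^2\|g_\tau\|^2d\tau=1-\Lambda_t^2\le1.\tag{9}$$
By the Cauchy–Schwarz inequality, $U=\int_0^1\Lambda_tg_t\,dt$ exists and has norm at most one. It lies in $\mathcal C$. Itô's formula and $q_0=-z$ give
$$\Lambda_tq_t=-z+M_t+R'\int_0^t\Lambda_\tau g_\tau\,d\tau,\qquad M_t=\int_0^t\Lambda_\tau g_\tau'\,dW_\tau.$$
By (9), $M$ is bounded in $L^2$ and converges almost surely. The statistic $S=z+\lim_{t\uparrow1}\Lambda_tq_t$ is thus finite, is computed without knowing $R$, and satisfies $S-U'R=M_1$.

*Step 2: normality.* Under $\Pr_0$, $m(t,B_t)$ is the conditional probability of $B_1\in A$, so it converges to $1_A(\widehat R)$. By equivalence of the laws, this holds almost surely under every $R$. Thus $q_t\to+\infty$ on $A$ and $q_t\to-\infty$ off $A$.

Because $\Lambda_tq_t$ has a finite limit, $\Lambda_t\to0$. By (9), the total quadratic variation of $M$ is exactly one. For real $a$, the local martingale $\exp(iaM_t+a^2\langle M\rangle_t/2)$ is bounded and so has mean one. Hence $M_1\sim N(0,1)$ under every $R$.

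Every nonzero $g\in\mathcal C$ has $\iota'g>0$, and $g_t$ is not identically zero, so $\iota'U>0$. Set
$$\widetilde s=1/\iota'U,\qquad\widehat\pi=\widetilde s\,U,\qquad\widetilde V=\widetilde s\,S.$$
Then $\widehat\pi\in\Pi$, $s(\widehat\pi)=\widetilde s\|U\|\le\widetilde s$, and $\{\widetilde V-V(\widehat\pi)\}/\widetilde s=M_1$.

*Step 3: the reported bound.* We have $LV=\widetilde s(S-z)$. The limits of $q_t$ show that $S\ge z$ on $A$ and $S\le z$ off $A$. The event $S=z$ is null, because $S\sim N(0,1)$ under $\Pr_0$. This proves the claim about the sign.

The Neyman–Pearson lemma gives $|q(t,x+h)-q(t,x)|\le\|h\|/\sqrt{1-t}$. Hence $\|g_t\|^2\le1/(1-t)$ and $\Lambda_t\ge\sqrt{1-t}$. Take any $d>0$ smaller than the distance from $\widehat R$ to $A^c$. For $t$ near one, the ball of radius $d$ about $B_t$ lies in $A$, so
$$1-m(t,B_t)\le\Pr\Big\{\|Z\|\ge \frac{d}{\sqrt{1-t}}\Big\}=\exp\Big\{-\frac{(1+o(1))\,d^2}{2(1-t)}\Big\}.$$
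Since $\Phi^{-1}(1-p)\sim\sqrt{2\log(1/p)}$ as $p\to0$, we obtain $\liminf_{t\uparrow1}\sqrt{1-t}\,q_t\ge d$. Therefore $S-z\ge d$. $\square$

### Proof of Proposition 3

*(i)* Monotonicity and equivariance give $|L(r)-L(\tilde r)|\le\max_{\pi\in\Pi}|\pi'(r-\tilde r)|$. Lemma 1 therefore applies to $w=e^{\lambda L}/\mathrm E_0e^{\lambda L}$. As in Proposition 1, $u\in\mathcal C$. Applying the lemma with $(h,c)=(\iota,\lambda)$ and $(-\iota,-\lambda)$ gives $\iota'u=\lambda$. Hence $\widehat\pi=u(\widehat R)/\lambda$ lies in $\Pi$. By (5), it maximizes the stated criterion with $\chi(\pi)=f^*(\lambda\pi)/\lambda$.

Repeating (1) with $e^{\lambda L}$ in place of $1_A$ gives
$$\mathrm E_Re^{\lambda(L-V_{\max})}\le\mathrm E_Re^{\lambda(L-V(\widehat\pi))}\le\mathrm E_0e^{\lambda L}.$$
Both inequalities are equalities at $R=0$.

*(ii)* Fix $c\in\mathbb R$. Coverage at $R=(c-\varepsilon)\iota$, with $\varepsilon\downarrow0$, gives $\Pr_{c\iota}(L\ge c)\le\alpha$. Thus $A_c=\{x:L(x+c\iota)\ge c\}$ is a monotone test of size at most $\alpha$. Apply Proposition 2 to this test and the data $\widehat R-c\iota$. If $A_c$ is null, use any fixed policy instead. We obtain a rule $\widehat\pi_c$ with
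$$\Pr\nolimits_R\{L\ge c,\ V(\widehat\pi_c)\le c\}\le\alpha.\tag{10}$$
The formula for $U$ makes $\widehat\pi_c$ jointly measurable in $c$, the data, and the randomization.

If $L_1\ge L_2$, apply $\widehat\pi_c$ to the first copy with $c=L_2$. Otherwise exchange the roles of the copies. When the minimum is $-\infty$, any policy will do. Conditioning on the copy that supplies $c$, inequality (10) bounds the probability of failure in each of the two cases by $\alpha$.

*(iii)* Take $J=2$, $\Omega=I$, and the full simplex. Let $L(r)=1$ if $r_1>1+z$. Let $L(r)=0$ on $E=\{r_1\le1+z,\ r_2>a\}$, and let $L(r)=-\infty$ elsewhere. Choose $a$ so large that $\Pr_0(L\ge0)\le\alpha$. The bound is monotone. Checking the cases $V_{\max}<0$, $0\le V_{\max}<1$, and $V_{\max}\ge1$ shows that it has level $1-\alpha$.

Suppose that some rule delivers $L$ at this level. Take $b>0$ and $R=(1-\varepsilon,-b)$. The rule fails whenever $L=1$, an event whose probability tends to $\alpha$ as $\varepsilon\downarrow0$. It also fails on the disjoint event $E\cap\{\widehat\pi_1<b\widehat\pi_2\}$. The latter event is therefore null at $R=(1,-b)$, and hence at every $R$. Letting $b\to\infty$ shows that $\widehat\pi=(1,0)$ almost surely on $E$. But at $R=(-b,b)$ the probability of $E$ tends to one, and on $E$ we have $V(\widehat\pi)=-b<L$. This is a contradiction. $\square$

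### Proof of Proposition 4

The error rate is at least the failure probability averaged over any prior on $R$.

*(i)* Choose a unit vector $a$ in the convex hull of $\mathcal C$ but not in $\mathcal C$. The test $a'\widehat R>z$ is monotone and has size $\alpha$. Write $v_\perp$ for the component of $v$ orthogonal to $a$. There is $K<\infty$ with $a'\pi\le K\|\pi_\perp\|$ on $\mathcal C$. Otherwise a sequence of unit vectors in $\mathcal C$ would converge to $a$, although $\mathcal C$ is closed.

Let $R=a+\eta$, with $\eta$ standard normal on $a^\perp$. Given the data, $\eta\sim N(\widehat R_\perp/2,I/2)$ on that subspace. Since $V(\widehat\pi)\le K\|\widehat\pi_\perp\|+\widehat\pi_\perp'\eta$, every rule satisfies
$$\Pr\{V(\widehat\pi)\le0\mid\widehat R,\widehat\pi\}\ge\Phi\big(-\sqrt2\,(K+\|\widehat R_\perp\|/2)\big).$$
The right side has a mean $p>0$ that does not depend on $\alpha$. It is independent of $a'\widehat R\sim N(1,1)$. The error rate is thus at least $p\,\Phi(1-z)$, and $\Phi(1-z)/\Phi(-z)\to\infty$ as $\alpha\to0$.

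*(ii)* Let $\Pi=\{(1,v):v\in\mathbb R^d,\ \|v\|\le1\}$. Write $R=(R_0,\eta)$ and $\widehat R=(\widehat R_0,\widehat\eta)$, so that $V_{\max}=R_0+\|\eta\|$. Reject when
$$\widehat R_0>-0.95\sqrt d\quad\text{and}\quad\|\widehat\eta\|^2>1.95\,d.$$
Under the null, either $R_0\le-0.96\sqrt d$ or $\|\eta\|\le0.96\sqrt d$. In the first case the rejection probability is at most $\Phi(-0.01\sqrt d)$. In the second, $\|\widehat\eta\|^2$ has mean at most $1.93d$ and variance at most $6d$. By Chebyshev's inequality, the size tends to zero.

Now let $R_0=-0.9\sqrt d$ and $\eta\sim N(0,I)$. Then $\|\widehat\eta\|^2/d\to2$ in probability, so the test rejects with probability tending to one. Given the data, $\eta\sim N(\widehat\eta/2,I/2)$. Uniformly over rules,
$$V(\widehat\pi)\le-0.9\sqrt d+\|\widehat\eta\|/2+O_P(1)=\big(-0.9+2^{-1/2}+o_P(1)\big)\sqrt d,$$
which is negative with probability tending to one. $\square$

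### Proof of Proposition 5

Put $a=\sqrt{2r\log J}$ and $X_j=\widehat R_j+J^{-1/2}=aD_j+Z_j$. Higher criticism applied to $X$ rejects for large values of
$$\max_{i\le J/2}\frac{\sqrt J\,(i/J-p_{(i)})}{\sqrt{p_{(i)}(1-p_{(i)})}},$$
where the $p_{(i)}$ are the ordered values of $1-\Phi(X_j)$. Each term decreases in $p_{(i)}$, so the rejection region $A$ at level $\alpha$ is monotone.

We use two known facts. If $r<\rho(\beta)$, the total variation distance between the law of $X$ and $N(0,I)$ tends to zero (Ingster, 1997). If $r>\rho(\beta)$, then $\Pr(X\in A)\to1$ (Donoho and Jin, 2004, Theorem 1.2, with $r\ge1$ following by monotonicity).

*(i)* The shift from $X$ to $\widehat R$ has norm one, so its likelihood ratio has second moment $e$. The Cauchy–Schwarz inequality gives $\Pr(\widehat R\notin A)^2\le e\Pr(X\notin A)\to0$. Safety follows from Proposition 1.

*(ii)* The law of $\widehat R$ is within $o(1)$ of $N(-J^{-1/2}\mathbf 1,I)$ in total variation. Under the latter law every allocation is harmful, so a safe rule adopts with probability at most $\alpha$.

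*(iii)* A safe rule that funds program $\widehat\jmath$ adopts with probability at most $\alpha+\Pr(D_{\widehat\jmath}=1)$. The posterior probability of $D_j=1$ increases in $X_j$, so the last term is largest when $\widehat\jmath$ maximizes $X_j$.

Choose $k$ with $\sqrt r+\sqrt{1-\beta}<k<1$. The expected number of effective programs with $X_j>k\sqrt{2\log J}$ is at most $J^{1-\beta-(k-\sqrt r)^2}\to0$. Since $k<1$, some ineffective program exceeds this threshold with probability tending to one. Hence $\Pr(D_{\widehat\jmath}=1)\to0$.

*(iv)* PoLeCe reports a positive bound exactly when $\|\widehat R_+\|$ exceeds the $(1-\alpha)$-quantile of $\|Z_+\|$, where the subscript denotes coordinatewise positive parts (Chernozhukov et al., 2026, Online Appendix B). We have
$$\|\widehat R_+\|^2\le\|Z_+\|^2+\sum_jD_j(a+Z_j)^2.$$
The last sum has mean $J^{1-\beta}(1+a^2)=o(\sqrt J)$. The variable $\|Z_+\|^2$ obeys a nondegenerate central limit theorem on the scale $\sqrt J$, and the claim follows. $\square$
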